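# A Square-Root Law for Markov Quilts in Bayesian Differential Privacy and Adaptive Statistical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A holdout set can be reused adaptively if it is accessed through a differentially private algorithm. For correlated records, Zhao (WPES 2017) approached such reuse through Bayesian differential privacy and the max-influence of each record on a Markov quilt. His bounds, like later ones, have a *floor*: an additive term proportional to the influence, which no amount of data or noise removes. We ask whether this floor is real. The answer depends on the number $k$ of records in the quilt, a parameter that these bounds do not use.

We introduce a coefficient $\kappa$, asymptotic to $b\sqrt{k/(2\pi)}$ for large quilts of small max-influence $b$. If $\kappa<1$ and all nearby sets have fewer than $\nu$ records, then $\epsilon$-differential privacy implies $\frac{\nu\epsilon}{1-\kappa}$-Bayesian differential privacy. The factor $\nu/(1-\kappa)$ is exactly optimal, and no finite factor exists for $\kappa\ge1$. For $\kappa<1$, a holdout can be reused to any accuracy with the usual i.i.d. sample bound multiplied by essentially this factor. When $b\sqrt k$ exceeds an absolute constant, algorithms with $\epsilon\to0$ can overfit by $\Omega(b)$ even though every fixed query concentrates.

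## 1 Introduction

An analyst who consults a holdout set repeatedly, choosing each query after seeing earlier answers, can overfit it. Dwork *et al.* [1] showed that differential privacy (DP) prevents this when the records are i.i.d. Zhao [2] studied correlated records using Bayesian differential privacy (BDP) [3]. This notion protects a record against an adversary who knows the joint distribution and any set of other records.

Zhao's analysis rests on a conversion from DP to BDP [4], built on the Markov quilts of Song *et al.* [5]. A quilt is a set of records that separates a given record, together with some nearby ones, from the rest of the database. Suppose that every nearby set has fewer than $\nu$ records, and that every record has max-influence at most $b$ on its quilt. The conversion turns $\epsilon$-DP into $(\nu\epsilon+4b)$-BDP, and the resulting generalization bound applies only to errors above $12b$. To go lower, one must find other quilts with smaller influence and pay for their nearby sets. Additive terms of the same kind appear in the generalization theorem of Kontorovich *et al.* [6] and in the conversion of Bai *et al.* [7].

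*When is this floor real?* Consider Markov blankets, the simplest quilts, with size at most $\Delta$ and max-influence at most $a$. Adding up the influences of individual neighbors, as in the Dobrushin-type theorem of Ghosh and Kleinberg [8], removes the floor when $a$ is below a constant times $1/\Delta$. We show that the true threshold is of order $1/\sqrt\Delta$, both for privacy and for generalization. We also determine the optimal conversion factor for general quilts.

The main idea is to feed a BDP guarantee back into its own proof. If a mechanism is $\epsilon_*$-BDP, its output moves the joint law of any $k$ records by only $O(\epsilon_*\sqrt k)$. Remote records reveal information about a target only through its quilt, so their contribution is $O(b\epsilon_*\sqrt k)$. This yields $\epsilon_*\le\nu\epsilon+\kappa\epsilon_*$, which bounds $\epsilon_*$ whenever $\kappa<1$.

Section 2 gives definitions, Section 3 states the results, and Section 4 illustrates them. The proofs are in Section 5 and the Appendix. Section 6 discusses earlier work, and Section 7 concludes.

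## 2 Preliminaries

The database $X=(X_1,\dots,X_n)$ has an arbitrary law $\mathcal P$ on a finite set $\mathcal X=\prod_j\mathcal X_j$. We write $X_S=(X_j)_{j\in S}$, and we condition only on events of positive probability.

### 2.1 Adaptive Statistical Learning

A *statistical query* has the form $q(x)=\frac1n\sum_jf_j(x_j)$ with $f_j:\mathcal X_j\to[0,1]$. This is the usual notion when each record carries its index. The true value of the query is $q(\mathcal P)=\mathbb E\,q(X)$.

The analyst holds a training set $D$, independent of $X$, which supplies an estimate $q(D)$ of each query. The holdout $X$ is accessed through the following version [2] of Thresholdout [1]. Each $\mathrm{Lap}(s)$ is a fresh Laplace variable of scale $s$.

> **Algorithm 1** (noise rate $\sigma$, budget $B$, threshold $T$). Draw $\widehat T=T+\mathrm{Lap}(\sigma)$. For each query $q$:
> 1. If the budget is exhausted, output $\perp$.
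> 2. Otherwise, if $|q(X)-q(D)|+\mathrm{Lap}(2\sigma)>\widehat T$, output $q(X)+\mathrm{Lap}(4\sigma)$, spend one unit of budget, and redraw $\widehat T$.
> 3. Otherwise, output $q(D)$.

### 2.2 Differential Privacy

Two elements of $\mathcal X$ are *neighbors* if they differ in one record. A mechanism $Y$ is $(\epsilon,\delta)$-DP if
$$\mathbb P[Y(x)\in E]\le e^\epsilon\,\mathbb P[Y(x')\in E]+\delta$$
for all neighbors $x,x'$ and all events $E$. We assume $\epsilon>0$ and omit $\delta$ when it is zero. On records in $\{-1,1\}$, *randomized response* reports each record after flipping it independently with probability $1/(1+e^\epsilon)$. It is $\epsilon$-DP.

### 2.3 Bayesian Differential Privacy

The mechanism $Y$ is $(\epsilon,\delta)$-BDP under $\mathcal P$ if
$$\mathbb P[Y\in E\mid x_i,x_S]\le e^\epsilon\,\mathbb P[Y\in E\mid x_i',x_S]+\delta$$
for all $i$, all $S\subseteq[n]\setminus\{i\}$, all $x_i,x_i',x_S$, and all $E$. Its *leakage* is the least $\epsilon$ for which this holds with $\delta=0$.

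Let $K(\mathcal P)$ be the least $K$ such that, for every $\epsilon$, every $\epsilon$-DP mechanism is $K\epsilon$-BDP under $\mathcal P$. Group privacy gives $K(\mathcal P)\le n$.

### 2.4 Markov Quilts and Max-Influence

**Markov quilt.** Partition $[n]\setminus\{i\}$ into sets $N_i,Q_i,R_i$ such that $(X_i,X_{N_i})$ is independent of $X_{R_i}$ given $X_{Q_i}$. Then $Q_i$ is a *Markov quilt* of record $i$, with *nearby set* $N_i$ and *remote set* $R_i$. This includes the graphical quilts of [2]: take $N_i$ to be the other vertices in the component of $i$ after $Q_i$ is deleted.

**Max-influence.** The *max-influence* $b_i$ is the least $b\ge0$ such that
$$\mathbb P[x_{Q_i}\mid x_i,x_L]\le e^{b}\,\mathbb P[x_{Q_i}\mid x_i',x_L]\tag{1}$$
for all $L\subseteq N_i$ and all values of the variables.

**Markov blanket.** A quilt with $N_i=\emptyset$ is a *Markov blanket*. We then write $M_i$ for $Q_i$ and $a_i$ for $b_i$. If $X_i$ is uniform on $\{-1,1\}$, Bayes' rule shows that $a_i$ is the largest absolute log-odds of $X_i$ given all other records.

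## 3 The Results

Let $\gamma_k$ be the supremum of $\mathbb E|\xi_1+\dots+\xi_k|$ over martingale difference sequences in which each $\xi_j$, given the past, lies in an interval of length one. This sequence is nondecreasing, and Lemma 1 shows that
$$\gamma_k\le\frac{\sqrt k}{2},\qquad\gamma_k=(1+o(1))\sqrt{\frac{k}{2\pi}}.\tag{2}$$
Choose one quilt for each record, and define
$$\nu=\max_i\,(|N_i|+1),\qquad\kappa=\max_i\ \frac{e^{2b_i}-1}{2}\,\gamma_{|Q_i|}.$$
When $\kappa<1$, put
$$K=\frac{\nu}{1-\kappa}.$$

Our first theorem says that a Bayesian adversary then costs no more than group privacy for a group of size $K$.

**Theorem 1.** *If $\kappa<1$, every $(\epsilon,\delta)$-DP mechanism is $\big(K\epsilon,\ \frac{e^{K\epsilon}-1}{e^\epsilon-1}\,\delta\big)$-BDP.*

The bound is independent of $n$ and of the alphabet sizes. Both the condition and the factor are exact.

**Theorem 2.** *Fix an integer $\nu_0\ge1$ and a real $\kappa_0>0$. Over all databases that admit quilts with $\nu\le\nu_0$ and $\kappa\le\kappa_0$,*
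$$\sup K(\mathcal P)=\begin{cases}\nu_0/(1-\kappa_0)&\text{if }\kappa_0<1,\\ \infty&\text{if }\kappa_0\ge1.\end{cases}$$
*This remains true if the records are binary and all quilts are required to exceed any given size.*

In particular, for large blankets the critical value of $\max_ia_i\sqrt{|M_i|}$ is $\sqrt{2\pi}$. Theorems 1 and 2 are proved in Sections 5.2 and 5.3.

We next turn to the floor itself. Let $\Lambda(\epsilon,a,\Delta)$ be the supremum of the leakage of $\epsilon$-DP mechanisms, over databases of any size with $|M_i|\le\Delta$ and $a_i\le a$ for all $i$.

**Theorem 3.** *We always have $\Lambda(\epsilon,a,\Delta)\le\epsilon+2a$. Now let $a=\theta/\sqrt\Delta$, with $\theta>0$ fixed and $\Delta\to\infty$. The following hold uniformly in $\epsilon>0$.*

1. *If $\theta<\sqrt{2\pi}$, then $\Lambda(\epsilon,a,\Delta)\le\dfrac{(1+o(1))\,\epsilon}{1-\theta/\sqrt{2\pi}}$.*
2. *If $\theta>2\sqrt\pi$, then $\Lambda(\epsilon,a,\Delta)\ge(2c_\theta-o(1))\,a$, where $c_\theta$ is the positive root of $c=\operatorname{erf}(\theta c/4)$.*

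The two thresholds differ by a factor of $\sqrt2$. Since $c_\theta\to1$ as $\theta\to\infty$, the floor approaches its largest possible value $2a$. The proof is in Section 5.4.

The remaining results concern adaptive statistical learning.

**Theorem 4.** *Let $\kappa<1$. If an $(\epsilon,\delta)$-DP mechanism $Y$ outputs a statistical query $q_Y$, then*
$$\mathbb P\big[\,|q_Y(X)-q_Y(\mathcal P)|\ge5K\epsilon\,\big]\le\delta/\epsilon+2e^{-2K\epsilon^2n}.$$

No concentration inequality is assumed here. Concentration of fixed queries follows by taking $Y$ constant.

**Theorem 5.** *Let $\kappa<1$, $\tau,\beta\in(0,1)$ and $m\ge B\ge1$. Run Algorithm 1 on $m$ adaptive queries with $T=3\tau/4$ and $\sigma=\tau/(24\ln(6m/\beta))$. Suppose that, for a sufficiently large absolute constant $C$,*
$$n\ge\frac{CK}{\tau^2}\,\ln\frac{8m}{\beta}\cdot\min\left\{B,\ \sqrt{B\ln\frac{160Km}{\tau\beta}}\right\}.$$
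*Then, with probability at least $1-\beta$, every answer other than $\perp$ is within $\tau$ of the true value, and budget is spent only on queries with $|q(D)-q(\mathcal P)|>\tau/2$.*

These are proved in Sections 5.5 and 5.6. The last theorem, proved in Appendix A.2, shows that generalization also breaks down at the square-root scale.

**Theorem 6.** *There are absolute constants $C,c>0$ with the following property. For $0<a\le1$ and $\Delta\ge C/a^2$, there is a sequence of databases with $n\to\infty$, $|M_i|\le\Delta$ and $a_i\le a$, such that:*

1. *$\sup_q\operatorname{Var}q(X)\to0$, where $q$ ranges over all statistical queries;*
2. *for some $\epsilon_n\to0$, an $\epsilon_n$-DP mechanism outputs a statistical query with $q(X)-q(\mathcal P)\ge ca$ with probability tending to one.*

## 4 Examples

**Weak blankets.** By (2), $a\sqrt\Delta\le1/2$ implies $K\le2$. For a numerical case, take $\Delta=100$ and $a=0.1$. The blanket bounds in [2] require a BDP parameter above $0.4$ and an error above $1.2$. Here $\kappa<0.56$, so Theorems 1, 4 and 5 apply at every accuracy with $K<2.3$.

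**Parity interactions.** Take independent blocks of $\Delta+1$ signs, each block having law proportional to $\exp(\frac a2\prod_jx_j)$. Then $a_i=a$, and each of the $\Delta$ neighbors can change the conditional log-odds of $X_i$ by $2a$. For $a=1/(2\sqrt\Delta)$ these pairwise influences sum to $\sqrt\Delta$, far outside Dobrushin's regime, while $K\le2$.

**Markov chains.** Consider a stationary reversible chain with absolute spectral gap $g>0$ and least stationary probability $\rho$. Its $d$-step transition probabilities are within a factor $1\pm e^{-gd}/\rho$ of the stationary ones [9, Ch. 12]. Take $d=\lceil g^{-1}\ln(10/\rho)\rceil$ and $Q_i=\{i-d,i+d\}\cap[n]$.

Each side of $i$ contributes a factor of at most $11/9$ to (1), and contributes $1$ if it meets $L$. Thus $\kappa\le((11/9)^4-1)\sqrt2/4<1/2$ and $K\le4d$. One quilt serves all accuracies, so the factor $\ln(1/\tau)$ that [2] pays for enlarging the quilt disappears.

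## 5 Proofs

### 5.1 Useful Lemmas

**Lemma 1.** *The estimates (2) hold.*

The proof is in Appendix A.1.

**Lemma 2.** *Let $v,w$ be laws of $(Z_1,\dots,Z_k)$ with the same finite support. Suppose that for every $j$ and every history $z_{<j}$, the function*
$$h_j=\ln\frac{w(z_j\mid z_{<j})}{v(z_j\mid z_{<j})}$$
*stays in an interval of length $\eta$ as $z_j$ varies. Then $\|v-w\|_{\rm TV}\le\gamma_k\eta/2$.*

*Proof.* For $t\in[0,1]$, define the law $v_t$ through its conditionals $v_t(z_j\mid z_{<j})\propto v(z_j\mid z_{<j})e^{th_j}$. Then $v_0=v$, $v_1=w$, and
$$\frac{d}{dt}\ln v_t(z)=\sum_{j=1}^k\big(h_j-\mathbb E_{v_t}[h_j\mid z_{<j}]\big).$$
Under $v_t$, the summands are martingale differences with conditional range at most $\eta$. Hence $\sum_z|\frac d{dt}v_t(z)|\le\gamma_k\eta$. Integrating over $t$ gives the claim. ∎

The next lemma is the main step.

**Lemma 3.** *Let $F:\mathcal X\to(0,\infty)$ satisfy $F(x)\le e^\epsilon F(x')$ for all neighbors, and put*
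$$\epsilon_*=\max_{i,S,x_i,x_i',x_S}\ \ln\frac{\mathbb E[F\mid x_i,x_S]}{\mathbb E[F\mid x_i',x_S]}.$$
*If all $b_i$ are finite, then $\epsilon_*\le\nu\epsilon+2\max_ib_i$ and $\epsilon_*\le\nu\epsilon+\kappa\epsilon_*$.*

*Proof.* The maximum is over finitely many finite numbers. Fix a maximizer, and drop the subscript $i$ from $N_i,Q_i,R_i,b_i$. Let $u$ and $v$ be the laws of $Z=X_{Q\setminus S}$ given $(x_i,x_S)$ and $(x_i',x_S)$, respectively.

*Step 1: comparing the two laws of the quilt.* Put $L=S\cap N$ and $x_Q=(z,x_{S\cap Q})$. By conditional independence,
$$u(z)\propto\mathbb P[x_Q\mid x_i,x_L]\ \mathbb P[x_{S\cap R}\mid x_Q],$$
and the same holds for $v$ with $x_i'$ in place of $x_i$. By (1), $u$ and $v$ have the same support, and $r=u/v$ satisfies $\max r\le e^{2b}\min r$. Since $\mathbb E_vr=1$, we have $\min r\le1$. Therefore
$$\max r\le e^{2b},\qquad\max r-\min r\le e^{2b}-1.\tag{3}$$

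*Step 2: removing the nearby set.* Let $G(z)=\mathbb E[F\mid x_i',x_S,z]$. The law of $X_R$ is the same given $(x_i,x_S,z)$ as given $(x_i',x_S,z)$. The two conditional databases can therefore be coupled to differ only on $\{i\}\cup N$, which gives $\mathbb E[F\mid x_i,x_S,z]\le e^{\nu\epsilon}G(z)$. Define the probability law $w(z)=v(z)G(z)/\mathbb E_vG$. Then
$$e^{\epsilon_*}\le e^{\nu\epsilon}\,\frac{\mathbb E_uG}{\mathbb E_vG}=e^{\nu\epsilon}\,\mathbb E_wr.\tag{4}$$
Together with (3), this proves the first claim.

*Step 3: using $\epsilon_*$ again.* Order the coordinates of $Z$ arbitrarily. By the tower property,
$$\frac{w(z_j\mid z_{<j})}{v(z_j\mid z_{<j})}=\frac{\mathbb E[F\mid z_j,\,x_i',x_S,z_{<j}]}{\mathbb E[F\mid x_i',x_S,z_{<j}]}.$$
Apply the definition of $\epsilon_*$ with target $Z_j$ and known records $(x_i',x_S,z_{<j})$. It shows that the logarithm of this ratio varies by at most $\epsilon_*$ with $z_j$. Lemma 2 gives $\|w-v\|_{\rm TV}\le\gamma_{|Q|}\epsilon_*/2$. By (3),
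$$\mathbb E_wr\le\mathbb E_vr+(e^{2b}-1)\|w-v\|_{\rm TV}\le1+\kappa\epsilon_*\le e^{\kappa\epsilon_*}.$$
Substituting this into (4) proves the second claim. ∎

Our lower bounds on leakage use trees of noisy majority gates, as in the theory of reliable computation [10]. We smooth the gates so that a gate has little influence on any one of its inputs. Write $\operatorname{clip}(t)=\max\{-1,\min\{1,t\}\}$ and $\phi_d(t)=\operatorname{clip}(t/d^{1/4})$.

**The majority tree.** Fix integers $d_1,\dots,d_h\ge1$ and numbers $\lambda_1,\dots,\lambda_h\in(0,1/2]$. The records are signs arranged in levels $0,\dots,h$, and level $h$ consists of one record $X_{\rm root}$. The records on level $0$ are independent and uniform.

For $\ell\ge1$, level $\ell-1$ is partitioned into groups of size $d_\ell$. Each group forms the parents of one record on level $\ell$. If the parents have sum $U$, that record equals $x$ with probability
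$$\tfrac12\big(1+\lambda_\ell\,x\,\phi_{d_\ell}(U)\big),$$
using fresh randomness.

Let $\Psi_d(\mu)=\mathbb E\,\phi_d(U)$, where $U$ is a sum of $d$ i.i.d. signs of mean $\mu$. This function is odd and nondecreasing. If level $\ell-1$ is i.i.d. with mean $\mu$, then level $\ell$ is i.i.d. with mean $\lambda_\ell\Psi_{d_\ell}(\mu)$.

**Lemma 4.** *A record on level $\ell$ has a blanket of size $d_\ell+d_{\ell+1}$ and max-influence at most*
$$\ln\frac{1+\lambda_\ell}{1-\lambda_\ell}+4\lambda_{\ell+1}d_{\ell+1}^{-1/4},\tag{5}$$
*where terms with index $0$ or $h+1$ are omitted. Moreover, as $d\to\infty$, uniformly for bounded $t$,*
$$d^{-1/2}\,\Psi_d'(t/\sqrt d)\to\sqrt{2/\pi}\;e^{-t^2/2}.\tag{6}$$

*Proof.* The blanket consists of the record's parents, its child, and the child's other parents. Every record is uniform by symmetry, so it suffices to bound its conditional log-odds. Its own factor contributes at most the first term of (5). The child's factor $1+\lambda_{\ell+1}x\phi_{d_{\ell+1}}(U)$ is at least $1/2$, and it changes by at most $2\lambda_{\ell+1}d_{\ell+1}^{-1/4}$ when the record is flipped. This gives the second term.

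Differentiating the product measure gives
$$\Psi_d'(\mu)=\frac{\mathbb E[\phi_d(U)(U-d\mu)]}{1-\mu^2}.$$
Let $\mu=t_d/\sqrt d$ with $t_d\to t$. Then $(U-d\mu)/\sqrt d$ has bounded second moment and converges in law to a standard normal $Z$. Also, $\phi_d(U)=\operatorname{sign}U$ with probability tending to one. So $d^{-1/2}\Psi_d'(\mu)$ converges to $\mathbb E[Z\operatorname{sign}(Z+t)]=\sqrt{2/\pi}\,e^{-t^2/2}$. Since this holds for every convergent sequence $t_d$, the convergence is uniform on bounded sets. ∎

### 5.2 Proof of Theorem 1

Let $p:\mathcal X\to[0,\infty)$ satisfy $p(x)\le e^\epsilon p(x')+\delta$ for all neighbors. Then $F=p+\delta/(e^\epsilon-1)$ satisfies $F(x)\le e^\epsilon F(x')$, so $F$ is either identically zero or everywhere positive. In the second case Lemma 3 gives $\epsilon_*\le K\epsilon$. In both cases,
$$\mathbb E[p\mid x_i,x_S]\le e^{K\epsilon}\,\mathbb E[p\mid x_i',x_S]+\frac{e^{K\epsilon}-1}{e^\epsilon-1}\,\delta.\tag{7}$$
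The theorem follows by taking $p(x)=\mathbb P[Y(x)\in E]$. ∎

### 5.3 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, first let $\nu_0=1$. Fix $h$ and $0<\kappa'<\kappa_0$. Take the majority tree with
$$d_\ell=J^{4+h-\ell},\qquad\lambda_\ell=\kappa'\sqrt{\frac{\pi}{2d_\ell}},$$
and let the integer $J$ tend to infinity. All blanket sizes then tend to infinity.

On level $\ell\ge1$, the second term of (5) is at most $4\lambda_\ell/\sqrt J$. Hence the max-influence is at most $(2+o(1))\lambda_\ell$, and the blanket has size $(1+o(1))d_\ell$. By (2), the corresponding term in the definition of $\kappa$ is at most
$$(2+o(1))\lambda_\ell\sqrt{d_\ell/(2\pi)}=\kappa'+o(1).$$
On level $0$, the max-influence is at most $4\lambda_1/J$ and the blanket has size $d_1$, so the term is $o(1)$. Thus $\kappa\le\kappa_0$ for large $J$.

Let $\Sigma_\ell$ be the sum of level $\ell$, and let $\Sigma=\sum_\ell\Sigma_\ell$. Replace level $\ell$ by i.i.d. signs of mean $\mu$, and differentiate the mean of the root at $\mu=0$. Differentiating the product measure gives $\mathbb E[X_{\rm root}\Sigma_\ell]$. Computing the same derivative by the chain rule and using (6), we get
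$$\mathbb E[X_{\rm root}\Sigma_\ell]=\prod_{j=\ell+1}^h\lambda_j\Psi_{d_j}'(0)\longrightarrow(\kappa')^{h-\ell}.$$

Now apply randomized response to all records. The probability that every report is $+1$ is proportional to $e^{\epsilon\Sigma/2}$. For a fixed tree, as $\epsilon\to0$, the leakage is therefore at least
$$\ln\frac{\mathbb E[e^{\epsilon\Sigma/2}\mid X_{\rm root}=1]}{\mathbb E[e^{\epsilon\Sigma/2}\mid X_{\rm root}=-1]}=\epsilon\,\mathbb E[X_{\rm root}\Sigma]+O(\epsilon^2).$$
Hence $K(\mathcal P)\ge\mathbb E[X_{\rm root}\Sigma]$, and so $\sup K(\mathcal P)\ge1+\kappa'+\dots+(\kappa')^h$. Letting $\kappa'\uparrow\kappa_0$ and $h\to\infty$ settles the case $\nu_0=1$.

For general $\nu_0$, replace each record by $\nu_0$ identical copies. The nearby set of a copy consists of the other copies, and its quilt contains one copy of each member of the original blanket. This leaves $\kappa$ unchanged, since a nonempty $L$ in (1) forces $x_i=x_i'$. It multiplies $\Sigma$ by $\nu_0$. ∎

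### 5.4 Proof of Theorem 3

The bound $\epsilon+2a$ follows from the first claim of Lemma 3. Part 1 follows from Theorem 1, since $\kappa\le\theta/\sqrt{2\pi}+o(1)$.

For part 2, use a majority tree with $d_\ell=d=\lfloor\Delta/2\rfloor$ and $\lambda_\ell=\lambda$ on all levels, where
$$\ln\frac{1+\lambda}{1-\lambda}+4\lambda d^{-1/4}=a.$$
Then $\lambda\sqrt d\to A:=\theta/(2\sqrt2)$. Since $\Lambda$ is nondecreasing in $\epsilon$, we may assume $\epsilon\le\lambda$.

Attach to each level-$0$ record a *side record*, obtained by flipping it independently with probability $1/(1+e^{\epsilon/2})$. On level $0$, this adds one to the blanket size and at most $\epsilon/2$ to the max-influence. A side record has blanket size one and max-influence $\epsilon/2$. By Lemma 4, all blankets have size at most $\Delta$ and max-influence at most $a$.

The mechanism applies $\epsilon$-randomized response to level $0$. The adversary targets the root and knows that all side records equal $-1$. Given this knowledge, level $0$ is i.i.d. with log-odds $-\epsilon/2$. Given also that every report is $+1$, it is i.i.d. with log-odds $+\epsilon/2$. The mean of the root thus moves from $-\mu_h$ to $\mu_h$, where
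$$\mu_0=\tanh(\epsilon/4),\qquad\mu_\ell=\lambda\Psi_d(\mu_{\ell-1}).$$
By Bayes' rule, the leakage is at least $2\ln\frac{1+\mu_h}{1-\mu_h}\ge4\mu_h$.

The map $c\mapsto\operatorname{erf}(\theta c/4)$ is bounded and strictly concave on $[0,\infty)$, with slope $\theta/(2\sqrt\pi)>1$ at zero. So $c_\theta$ exists and is unique. Fix $0<c<c_\theta$. Integrating (6) gives, uniformly for $0<t\le Ac$,
$$\frac{\lambda\Psi_d(t/\sqrt d)}{t/\sqrt d}\longrightarrow\frac{A\operatorname{erf}(t/\sqrt2)}{t}\ \ge\ \frac{\operatorname{erf}(\theta c/4)}{c}>1.$$
For all $\Delta$ beyond a bound that depends only on $\theta$ and $c$, the sequence $\mu_\ell$ therefore grows geometrically until it exceeds $Ac/\sqrt d$. Choose $h\ge1$ with $\mu_h\ge Ac/\sqrt d$. The leakage is then at least $4Ac/\sqrt d\ge2ca$. ∎

### 5.5 Proof of Theorem 4

We may assume $K\epsilon\le1/5$ and $2K\epsilon^2n\ge1/2$, since otherwise the claim is trivial. Put $\alpha=e^{2K\epsilon}-1$, so that $2K\epsilon\le\alpha\le\frac52K\epsilon$. Write $q_y(x)=\frac1n\sum_jf_{y,j}(x_j)$, and define
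$$W(x,y)=q_y(x)-q_y(\mathcal P),\qquad\omega(x,y)=\min\{1,\ e^{\epsilon n(W(x,y)-2\alpha)}\}.$$
Changing one record changes $\omega$ by a factor of at most $e^\epsilon$.

Fix $j$ and a value $s$ of $X_j$. Let $p(x)=\mathbb E[\omega(x,Y(x))\,f_{Y(x),j}(s)]$, where the expectation is over the mechanism. The DP inequality extends from events to $[0,1]$-valued functions, so $p(x)\le e^{2\epsilon}p(x')+\delta$ for all neighbors. Apply (7) with $2\epsilon$ in place of $\epsilon$ and with $S=\emptyset$, and average over $x_j'$:
$$\mathbb E[p(X)\mid X_j=s]\le(1+\alpha)\,\mathbb E\,p(X)+\frac{\alpha\delta}{2\epsilon}.$$
Multiplying by $\mathbb P[X_j=s]$, summing over $s$ and averaging over $j$ gives
$$\mathbb E[\omega\,q_Y(X)]\le(1+\alpha)\,\mathbb E[\omega\,q_Y(\mathcal P)]+\frac{\alpha\delta}{2\epsilon}.$$
Since $q_Y(\mathcal P)\le1$, it follows that $\mathbb E[\omega\,(W-\alpha)]\le\alpha\delta/(2\epsilon)$.

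The variable $\omega\,(W-\alpha)$ is at least $\alpha$ when $W\ge2\alpha$, and it is nonnegative when $W\ge\alpha$. When $W=\alpha-z$ with $z>0$, it equals $-ze^{-\epsilon n(\alpha+z)}$, which is at least $-e^{-\epsilon n\alpha}/(e\epsilon n)$. Therefore
$$\mathbb P[W\ge2\alpha]\le\frac{\delta}{2\epsilon}+\frac{e^{-\epsilon n\alpha}}{e\,\epsilon n\alpha}\le\frac{\delta}{2\epsilon}+e^{-2K\epsilon^2n}.$$
Applying the same argument to $1-q_Y$ bounds the lower tail. ∎

### 5.6 Proof of Theorem 5

Fix $D$ and the analyst's randomness. Set $\epsilon=\tau/(40K)$ and $\delta=\epsilon\beta/(4m)$.

Algorithm 1 runs in at most $B$ phases. Each phase is a run of AboveThreshold on queries of sensitivity $1/n$, which is $\frac2{\sigma n}$-DP [11, Theorem 3.23], followed by a $\frac1{4\sigma n}$-DP Laplace answer. So each phase is $\epsilon_0$-DP with $\epsilon_0=54\ln(6m/\beta)/(\tau n)$. By basic and advanced composition [11, Theorem 3.20], the whole interaction is both $B\epsilon_0$-DP and
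$$\Big(\epsilon_0\sqrt{2B\ln(1/\delta)}+B\epsilon_0(e^{\epsilon_0}-1),\ \delta\Big)\text{-DP}.$$
The hypothesis on $n$ gives $\epsilon_0\le\epsilon/B$ or $\epsilon_0\le\epsilon/\sqrt{8B\ln(1/\delta)}$. In either case the interaction is $(\epsilon,\delta)$-DP.

Each query is a function of the transcript. By Theorem 4, it satisfies $|q(X)-q(\mathcal P)|<\tau/8$ except with probability
$$\frac\beta{4m}+2e^{-\tau^2n/(800K)}\le\frac\beta{2m}.$$
At most $3m$ noise variables are used. Each exceeds $\ln(6m/\beta)$ times its scale in absolute value with probability $\beta/(6m)$. So with probability at least $1-\beta$, all holdout errors are below $\tau/8$, each comparison is perturbed by at most $\tau/8$, and each answer is perturbed by at most $\tau/6$.

On this event, an answer from step 3 has error at most $T+\tau/8+\tau/8=\tau$. An answer from step 2 has error at most $\tau/6+\tau/8$, and its query satisfies $|q(D)-q(\mathcal P)|>T-\tau/8-\tau/8=\tau/2$. ∎

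## 6 Related Work

The link between DP and generalization for i.i.d. data is due to Dwork *et al.* [1] and was sharpened by Bassily *et al.* [12]. The proof of Theorem 4 adapts the expectation argument of [12], using a soft threshold in place of their selection among many datasets. For dependent data, Kontorovich *et al.* [6] bound the generalization error by $10\epsilon+2\psi$, where $\psi$ is the Gibbs dependence. They show that the additive term is necessary when only $\psi$ is known. Theorems 4 and 6 identify the blanket size, of order $1/a^2$, at which an additive term becomes necessary. Rapoport *et al.* [13] study a different model, in which only concentration of the queries is assumed.

The conversions in [4, 5, 7] charge the influence additively. Ghosh and Kleinberg [8] give a multiplicative one: if a matrix of pairwise influences has row sums at most $1-\eta$, then $\epsilon$-DP implies $2\epsilon/\eta$-inferential privacy. They also relate failures of privacy to phase transitions. Their condition is well suited to pairwise interactions and can hold when our blanket condition fails. In terms of $a$ and $\Delta$ alone, however, it needs $a=O(1/\Delta)$, as the parity example shows.

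The closest precedent for our proof is Barvinok's theorem [14] on partition functions. It states that $\mathbb E\exp(\lambda\sum_j\phi_j)\ne0$ under a product measure when $|\lambda|\le1/(3c\sqrt{r-1})$. Here each $\phi_j$ is $1$-Lipschitz and depends on at most $r$ coordinates, and each coordinate occurs in at most $c$ terms. His proof also reapplies a one-coordinate bound to a group of coordinates, losing only a square root. Lemma 3 needs no decomposition into small potentials, allows arbitrarily strong dependence within nearby sets, and has the exact constant.

Lemma 2 is a total-variation form of the $\epsilon\sqrt k$ growth familiar from advanced composition [11] and from the max-information bounds in [1, 2]. The amplification of a small bias by noisy majority gates goes back to von Neumann, and its threshold for formulas was determined by Evans and Schulman [10].

## 7 Conclusion

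When the max-influence on each quilt is small compared with the inverse square root of the quilt's size, correlation costs only a multiplicative factor in Bayesian privacy and in holdout reuse. For privacy, that factor is exactly $\nu/(1-\kappa)$ in the worst case. Beyond the square-root scale, both leakage and overfitting can persist as $\epsilon\to0$.

Two constants remain undetermined. Under common bounds $a$ and $\Delta$ for all records, the privacy floor first appears at a value of $a\sqrt\Delta$ between $\sqrt{2\pi}$ and $2\sqrt\pi$. The threshold for overfitting is located only up to an absolute factor.

## Appendix

### A.1 Proof of Lemma 1

Each $\xi_j$ has conditional variance at most $1/4$, so Cauchy–Schwarz gives $\gamma_k\le\sqrt k/2$. Independent uniform steps $\pm1/2$ and the central limit theorem give $\gamma_k\ge(1-o(1))\sqrt{k/(2\pi)}$.

For the matching upper bound, let $H(x,t)=\mathbb E|x+\sqrt t\,Z|$ with $Z$ standard normal. Then $H(x,t)\ge|x|$, $H_t=H_{xx}/2$, and $H_{xx}=\sqrt{2/(\pi t)}\,e^{-x^2/(2t)}\ge0$. In particular, $|H_{xxx}|=O(1/t)$ and $|H_{tt}|=O(t^{-3/2})$ uniformly in $x$.

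Let $\xi$ have mean zero, with $|\xi|\le1$ and $\mathbb E\xi^2\le1/4$. For $t\ge1$, Taylor's theorem gives
$$\mathbb EH(x+\xi,t)\le H(x,t)+\tfrac18H_{xx}(x,t)+O(1/t)\le H(x,t+\tfrac14)+O(1/t).$$
Apply this conditionally to $\xi_k,\xi_{k-1},\dots,\xi_1$ in turn, starting from $t=1$. We obtain
$$\mathbb E|\xi_1+\dots+\xi_k|\le H(0,1+k/4)+O(\log k)=\sqrt{k/(2\pi)}+O(\log k).\qquad∎$$

### A.2 Proof of Theorem 6

**One component.** For arbitrarily large $V$, there is a $6$-regular graph on $V$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt5<4.5$ [15]. Place a block of $k=\lceil(1440/a)^2\rceil$ signs at each vertex $u$. Let $s_u$ be the sum of the block divided by $\sqrt k$, and let $y_u=\operatorname{clip}(s_u)$. Define
$$\mathcal E=3V-\sum_{\text{edges }uv}y_uy_v\ \ge0.$$
Let $\mathcal P_1$ have density $e^{-120\mathcal E}/\mathcal Z$ with respect to the uniform law $\mathcal P_0$.

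Every record is uniform by symmetry, and it has a blanket of size $7k-1$. This is at most $\Delta$ when $C$ is large enough. Flipping one record changes $120\mathcal E$ by at most $120\cdot6\cdot2/\sqrt k\le a$. Hence $a_i\le a$.

**The sum of a component is large.** The Berry–Esseen theorem gives $\mathcal P_0[s_u\ge1]\ge1/8$. Since $\mathcal E=0$ when all $s_u\ge1$, we get $\mathcal Z\ge8^{-V}$. Also, with an independent standard normal $Z$,
$$\mathbb E_{\mathcal P_0}e^{s_u^2/4}=\mathbb E_Z\mathbb E_{\mathcal P_0}e^{s_uZ/\sqrt2}\le\mathbb E\,e^{Z^2/4}=\sqrt2.$$
It follows that
$$\mathbb E_{\mathcal P_1}\exp\Big(120\mathcal E+\tfrac14\sum_us_u^2\Big)\le(8\sqrt2)^V\le e^{2.5V}.$$
By Markov's inequality, with probability at least $1-e^{-V/2}$ we have both $\mathcal E\le V/40$ and $\sum_us_u^2\le12V$. Assume this event.

Let $\bar y$ and $\bar s$ denote averages over the vertices. The eigenvalue bound gives
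$$\sum_{\text{edges }uv}y_uy_v\le\frac V2\big(6\bar y^2+4.5(1-\bar y^2)\big).$$
Thus $\mathcal E\ge\frac34V(1-\bar y^2)$, and so $|\bar y|\ge\bar y^2\ge29/30$.

Suppose $\bar y>0$; the other case is symmetric. At most $V/60$ vertices have $y_u=-1$, and all other vertices have $s_u\ge y_u$. Cauchy–Schwarz on the exceptional vertices gives
$$\bar s\ge\frac{29}{30}-\sqrt{\frac{12}{60}}>\frac12.$$
So the sum of all records in the component has absolute value at least $\sqrt k\,V/2$.

**The database and the mechanism.** Let $X$ consist of $V$ independent components, so that $n=kV^2$. Any fixed statistical query is an average of $V$ independent variables in $[0,1]$. Its variance is at most $1/(4V)$, which proves part 1.

Set $\epsilon_n=V^{-1/2}$. For each component $t$, let $\chi_t$ be the sign of its sum after adding $\mathrm{Lap}(2/\epsilon_n)$. The components are disjoint, so releasing all the $\chi_t$ is $\epsilon_n$-DP. Except with probability at most $V(e^{-V/2}+e^{-\sqrt V/4})\to0$, every component has a sum of absolute value at least $\sqrt k\,V/2$ and $\chi_t$ is its true sign.

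Output the query with $f_j(x_j)=(1+\chi_tx_j)/2$ for each record $j$ in component $t$. Its true value is $1/2$, whereas on the event above
$$q(X)\ge\frac12+\frac1{4\sqrt k}\ge\frac12+\frac a{5764}.$$
This proves part 2. ∎
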